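# A short proof of stationarity for flexibly preconditioned eigensolvers

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Neymeyr analyzed the $(k)$-schemes, a family of preconditioned eigensolvers for symmetric positive definite $n$-by-$n$ matrices, in two limits of the preconditioner quality $\gamma$. For $\gamma\to1$ he showed that, if the preconditioner may change from step to step, the $(k)$-scheme can become stationary at any level $\rho\in(\lambda_1,\lambda_{n-k+1}]$ of the Rayleigh quotient. His proof uses a special starting vector, a characterization of all attainable iterates and $k-1$ nested limits.

Here this theorem is proved by a dimension count for a single quadratic form. Each preconditioner is a rank-one matrix plus a multiple of the identity. The argument is self-contained and works for every starting vector on such a level and for any number of steps. Neymeyr's other theorem, the Chebyshev estimate for $\gamma=0$, is also proved in full, by a condensed form of the classical argument.

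KEY WORDS: Preconditioned eigensolver; Flexible preconditioning; Stationarity; Rayleigh-Ritz procedure; Invert-Lanczos process.

## 1. Introduction

The smallest eigenvalue of a symmetric positive definite (s.p.d.) matrix $A\in\mathbb R^{n\times n}$ is the minimum of the Rayleigh quotient. We write

$$\rho(x)=\frac{(x,Ax)}{(x,x)},\qquad r(x)=Ax-\rho(x)x$$

for this quotient and the residual. Given an s.p.d. preconditioner $B^{-1}$, the simplest preconditioned eigensolver is the (1)-scheme

$$x_{j+1}=x_j-B^{-1}r(x_j).\tag{1}$$

Its sharp convergence estimate has a short proof by Argentati et al. [1].

### 1.1. Rayleigh-Ritz acceleration

For $k\ge2$ the $(k)$-scheme minimizes $\rho$ over the span of the preconditioned residual and the last $k-1$ iterates. The case $k=2$ is preconditioned steepest descent, for which a sharp estimate is given in [5]. The case $k=3$ is the locally optimal preconditioned conjugate gradient method.

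Neymeyr [4] proves two theorems on this hierarchy. Theorem 3.4 of [4] transfers the estimates of Kaniel [2], Paige [7] and Saad [8] to the Krylov subspaces which arise for $B=A$. Theorem 4.3 of [4], the *stationarity theorem*, says that poor preconditioners can make the progress of the $(k)$-scheme arbitrarily small at any level $\lambda_1<\rho\le\lambda_{n-k+1}$. This is the theorem for which [4] develops an argument of its own, and it is our main subject.

### 1.2. Simplifications

As in [4], a generalized problem $Ax=\lambda Mx$ with s.p.d. $M$ is written in an $M$-orthonormal basis of eigenvectors. So we may assume

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad 0<\lambda_1<\lambda_2\le\dots\le\lambda_n,$$

with the coordinate vectors $e_1,\dots,e_n$ as eigenvectors. The norm $\|\cdot\|$ is Euclidean, and $\varphi(\cdot,\cdot)\in[0,\pi/2]$ is the angle between a vector and a vector or subspace. A symmetric matrix $N$ is called *positive on* a subspace $L$ if $(y,Ny)>0$ for all nonzero $y\in L$.

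### 1.3. Preconditioning

For s.p.d. $B$ let $\gamma(B)=\|I-B^{-1}A\|_A$, and for $0\le\gamma<1$ let

$$\mathcal B_\gamma=\{B^{-1};\ B\text{ s.p.d.},\ \gamma(B)\le\gamma\}.$$

These sets grow with $\gamma$. A preconditioner is *admissible* if it lies in one of them.

If $C$ is s.p.d., then $CA$ is self-adjoint in the $A$-inner product and has positive eigenvalues $\nu_l$. Hence $\|I-tCA\|_A=\max_l|1-t\nu_l|$, and

$$tC\ \text{ is admissible for all sufficiently small } t>0.\tag{2}$$

### 1.4. Overview and aim

The only earlier proof of the stationarity theorem for general $k$ that we know is the one in [4]. It starts from a combination of two neighboring eigenvectors and writes down perturbed iterates in coordinates. It then checks that they lie in a ball of attainable iterates, and obtains the preconditioners from a separately proved surjectivity result [4, Lemma 4.1]. Finally it identifies the trial subspace after $k-1$ nested limits.

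Our proof needs none of these steps. We choose a symmetric matrix $N$ whose positivity on the trial subspaces expresses stationarity up to an error $\varepsilon$. This positivity can be maintained from step to step because $k-1$ homogeneous linear equations in $k$ unknowns have a nonzero solution.

The following ideas come from earlier work. Steering the corrections toward the upper part of the spectrum is the idea of [4]. Enlarging a subspace on which a quadratic form is positive is a standard step in the theory of inertia. The closest construction is that of Knyazev and Lashuk [3, Thm. 5.1] for linear systems. They slow down the conjugate gradient method by choosing variable preconditioners inductively, with each new direction $A$-orthogonal to the old ones. We use orthogonality with respect to the possibly indefinite matrix $N$, and we do not need their description of the cone of attainable directions.

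Section 2 defines the iteration. Section 3 proves the Chebyshev estimate; there we shorten the classical argument and claim no new idea. Section 4, which is independent of Section 3, contains the new proof.

## 2. The hierarchy with flexible preconditioning

*Flexible* means that every step has its own preconditioner. As in [4, Thm. 4.3], the initial sequence is generated by the (1)-scheme.

**Algorithm 1** (the $(k)$-scheme, $2\le k\le n$)

**Input:** $x_1\neq0$. For $j=1,2,\dots$, stop if $r(x_j)=0$. Otherwise choose an admissible $B_j^{-1}$ and put

$$d_j=B_j^{-1}r(x_j),\qquad L_j=\operatorname{span}\{x_l;\ \max(1,j-k+2)\le l\le j\},\qquad S_j=L_j+\operatorname{span}\{d_j\}.$$

1. **Initialization:** If $j\le k-2$, let $x_{j+1}=x_j-d_j$.
2. **Iteration:** If $j\ge k-1$, let $x_{j+1}$ minimize $\rho$ on $S_j\setminus\{0\}$.

In the initialization $x_{j+1}\ne0$, because $(r(x_j),x_{j+1})=-(r(x_j),d_j)<0$. The definitions give

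$$\dim L_j\le k-1,\qquad L_{j+1}\subseteq S_j,\tag{3}$$

with $L_{j+1}=S_j$ for $j\le k-2$. Since $x_1\in S_{k-1}$ and $x_j\in S_j$, the Ritz vectors satisfy

$$\rho(x_j)\le\rho(x_1),\qquad j\ge k.\tag{4}$$

## 3. The limit $B=A$ and the Invert-Lanczos estimates

If $B_j=A$, then $d_j=x_j-\rho(x_j)A^{-1}x_j$. The iterates starting from $x$ therefore lie in the Krylov subspaces

$$\mathcal K_m=\{p(A^{-1})x;\ \deg p\le m-1\}.$$

Let $\theta_1^{(m)}$ be the minimum of $\rho$ on $\mathcal K_m\setminus\{0\}$, and put

$$\mu_l=\frac1{\lambda_l},\qquad \kappa_i=\prod_{j<i}\frac{\mu_j-\mu_n}{\mu_j-\mu_i},\qquad \delta_i=\frac{\mu_i-\mu_{i+1}}{\mu_{i+1}-\mu_n}.$$

Of the Chebyshev polynomials $T_l$ we use only that $|T_l|\le1$ on $[-1,1]$ and $T_l\ge1$ on $[1,\infty)$.

**Theorem 3.1** (cf. [4, Thm. 3.4]). *Let $1\le i\le m$, $i<n$ and $(x,e_i)\ne0$, and let the denominators in $\kappa_i$ and $\delta_i$ be nonzero. With $q_i=\kappa_i/T_{m-i}(1+2\delta_i)$ it holds that*

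$$\tan\varphi(e_i,\mathcal K_m)\le q_i\tan\varphi(e_i,x).\tag{5}$$

*If $i=1$, then also*

$$0\le\theta_1^{(m)}-\lambda_1\le(\lambda_n-\lambda_1)\,q_1^2\tan^2\varphi(e_1,x).\tag{6}$$

**Proof.** The polynomial

$$p(\mu)=T_{m-i}\Big(1+2\,\frac{\mu-\mu_{i+1}}{\mu_{i+1}-\mu_n}\Big)\prod_{j<i}\frac{\mu_j-\mu}{\mu_j-\mu_i}$$

has degree $m-1$. It vanishes at $\mu_l$ for $l<i$, equals $T_{m-i}(1+2\delta_i)$ at $\mu_i$, and has modulus at most $\kappa_i$ at $\mu_l$ for $l>i$. Thus $y=p(A^{-1})x/p(\mu_i)\in\mathcal K_m$ has the same $i$th coordinate as $x$, while every other coordinate is multiplied by a factor of modulus at most $q_i$. So $\tan\varphi(e_i,y)\le q_i\tan\varphi(e_i,x)$, which gives (5). For $i=1$ the same vector gives (6), since

$$\lambda_1\le\theta_1^{(m)}\le\rho(y)\le\lambda_1+(\lambda_n-\lambda_1)\sin^2\varphi(e_1,y).\qquad\square$$

In the degenerate case $\lambda_i<\lambda_{i+1}=\lambda_n$, replace the Chebyshev factor by $(\mu-\mu_n)^{m-i}$. This gives the same estimates with $\delta_i$ read as $\infty$. For sharper Ritz value estimates in Krylov subspaces see [6, 9].

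## 4. Stationarity for poor preconditioners

### 4.1. The choice of the preconditioner

**Lemma 4.1.** *Let the symmetric matrix $N$ be positive on each of two subspaces $L$ and $U$, where $\dim L<\dim U$, and let $r\ne0$. Then there is an s.p.d. matrix $C$ such that $Cr\notin L$ and $N$ is positive on $L+\operatorname{span}\{Cr\}$.*

**Proof.** Let the columns of $Y$ be a basis of $L$. The set

$$\Omega=\{d\in\mathbb R^n;\ [Y,d]^TN[Y,d]\text{ is positive definite}\}$$

is open and invariant under multiplication by nonzero scalars. Both assertions follow once $Cr\in\Omega$.

Since $\dim U>\dim L$, some nonzero $u\in U$ solves $Y^TNu=0$. Then $[Y,u]^TN[Y,u]$ is block diagonal with positive definite blocks, so $\Omega$ is not empty. A nonempty open set is not contained in a hyperplane, so there is a $v\in\Omega$ with $(v,r)\ne0$. Hence $vv^Tr\in\Omega$. By openness, $Cr\in\Omega$ for $C=vv^T+sI$ with small $s>0$. $\square$

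### 4.2. Poorest convergence for $\gamma\to1$

**Theorem 4.2.** *Let $2\le k\le n$ and $\varepsilon>0$. Let $x$ be any unit vector which is not an eigenvector and satisfies $c:=\lambda_{n-k+1}-\rho(x)\ge0$. Then admissible preconditioners $B_1^{-1},B_2^{-1},\dots$ can be chosen such that all Ritz vectors $x_j$, $j\ge k$, of Algorithm 1 with $x_1=x$ satisfy*

$$0\le\rho(x)-\rho(x_j)<\varepsilon-c\,\sin^2\varphi(x,x_j).\tag{7}$$

*Moreover, step $k-1$ is executed, $\dim S_{k-1}=k$, and $\|x_j-x\|<\varepsilon$ for $j\le k-1$.*

**Proof.** Put $N=A-(\rho(x)-\varepsilon)I-c\,(I-xx^T)$. For unit vectors $y$,

$$(y,Ny)=\rho(y)-\rho(x)+\varepsilon-c\,\sin^2\varphi(x,y).\tag{8}$$

This equals $\varepsilon$ for $y=x$. It is at least $\varepsilon$ for $y$ in $U=\operatorname{span}\{e_{n-k+1},\dots,e_n\}$, where $\rho(y)-\rho(x)\ge c$. So $N$ is positive on $L_1$ and on $U$.

Suppose that $N$ is positive on $L_j$ and $r(x_j)\neq0$. As $\dim L_j<k=\dim U$, Lemma 4.1 applies to $L_j$, $U$ and $r(x_j)$ and yields a matrix $C$. By (2), take an admissible $B_j^{-1}=tC$. Then $d_j\notin L_j$, and $N$ is positive on $S_j$, hence on $L_{j+1}$ by (3). By induction $(x_j,Nx_j)>0$ for every iterate. Together with (8) and (4) this is (7).

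For $j\le k-2$ choose $t$ so small that $x_{j+1}$, like $x_j$, lies in the open set of non-eigenvectors at distance less than $\varepsilon$ from $x$. Then step $k-1$ is executed. Since $d_j\notin L_j$ in every step and $L_{j+1}=S_j$ during the initialization, $\dim S_{k-1}=k$. $\square$

Letting $\varepsilon\to0$ gives the stationarity theorem.

**Corollary 4.3** ([4, Thm. 4.3]). *Let $1\le k\le n$ and $\lambda_1<\rho\le\lambda_{n-k+1}$. Then there is an $x$ with $\rho(x)=\rho$ at which the flexible $(k)$-scheme, initialized by the (1)-scheme if $k\ge3$, becomes stationary for suitable sequences of preconditioners from $\mathcal B_\gamma$ with $\gamma\to1$. That is, either $x$ is a fixed point, or the new iterate tends to $x$ in direction and its Rayleigh quotient tends to $\rho$.*

**Proof.** By continuity there are unit vectors $x$ with $\rho(x)=\rho$. Take any of them if $\rho<\lambda_{n-k+1}$, and take $x=e_{n-k+1}$ otherwise. An eigenvector is a fixed point, so assume that $x$ is not an eigenvector. Then $c>0$.

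For $k\ge2$ apply Theorem 4.2 with $\varepsilon\to0$. The preconditioners which produce the new iterate $x_k$ lie in $\mathcal B_\gamma$ for

$$\gamma=\max\{1-\varepsilon,\gamma(B_1),\dots,\gamma(B_{k-1})\}<1,$$

and $\gamma\to1$. By (7), $\rho(x_k)\to\rho$ and $\varphi(x,x_k)\to0$. For $k=1$ take $B^{-1}=(1-\gamma)A^{-1}\in\mathcal B_\gamma$ in (1). $\square$

**Remark 4.4.** For $k\ge2$, Theorem 4.2 gives more than the corollary.

1. The Ritz values become stationary from *every* $x$ with $\rho(x)\le\lambda_{n-k+1}$, including non-eigenvectors with $\rho(x)=\lambda_{n-k+1}$. The strict inequality $c>0$ is used only for the convergence of the Ritz vectors.
2. Inequality (7) bounds the total decrease over the whole run. Any fixed number of steps is covered by one $\gamma<1$, chosen as above. No common $\gamma<1$ is asserted for infinitely many steps.
3. The proof of (7) uses only the properties (3) and (4) of the algorithm. It therefore holds for any admissible scaling $t$, and also if the initial sequence is computed by Rayleigh-Ritz steps.

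**Remark 4.5.** As noted in [4, Remark 4.4], the range of $\rho$ cannot be enlarged when $\dim S_{k-1}=k$. Such a subspace contains a nonzero vector of $\operatorname{span}\{e_1,\dots,e_{n-k+1}\}$, so $\rho(x_k)\le\lambda_{n-k+1}$. Conversely, let $x_1\neq0$ and $\sigma<\min\{\rho(x_1),\lambda_{n-k+1}\}$. Then $N=A-\sigma I$ is positive on $L_1$ and on $U$, and the same induction keeps all $\rho(x_j)$ above $\sigma$.

## 5. Conclusion

The $(k)$-scheme stores at most $k-1$ vectors, while at least $k$ eigenvalues lie at or above any level $\rho\le\lambda_{n-k+1}$. This leaves room for a search direction along which almost nothing is gained, and a flexible preconditioner close to rank one can select it. That observation is the whole proof of the stationarity theorem. It requires no special starting vector, no description of the set of attainable iterates and no limit of trial subspaces.
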